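# Dimension-Free Convex Programming from Cuts and Local Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a linear functional over a bounded open convex set $P$ in a Banach space by an interior method that uses no barrier function. An oracle supplies a separating hyperplane at exterior points and, at an interior point $x$, the set $(P-x)\cap(x-P)$ up to a fixed factor $D$. We define an index of $P$ that plays the role of the number of constraints. If the index is finite, then $O(L^{1+\eta})$ oracle calls suffice for every $\eta>0$. Here $L$ is logarithmic in the accuracy and in the initial rounding of $P$, and the constant depends only on the index, $D$ and $\eta$.

If the oracle returns ellipsoids, the index is automatically finite and each step is a quadratic program with at most three linear inequalities. For classes of finite-dimensional bodies closed under sections, projective maps and limits, bounded index is also necessary. Without it, for $D\ge49$, deterministic methods need a number of calls exponential in $L$.

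## 1 Introduction

Faybusovich and Moore [6] showed that a quadratic program with $m$ linear inequalities needs no more Newton steps in a Hilbert space than in finite dimensions. Their wider aim was to carry interior-point complexity over to infinite-dimensional problems. They also observed that the central trajectory is an integral curve of a gradient field of the objective, so that its differential equation involves the barrier only through a Riemannian metric. This suggests two questions. Does a rough knowledge of the local metric suffice, with no barrier behind it? And what replaces $m$ for a general convex set?

The general dimension-free theory ([14], [16], [7]) needs a self-concordant barrier with finite parameter $\nu$, together with its derivatives. Such a barrier may not exist: by [3, Lemma 11] the unit ball of $L^p$, $p>2$, has none. Methods that get around this ([3], [1]) use the explicit form of the $p$-norm. Cutting-plane methods need no barrier, but their logarithmic bounds grow with the dimension ([13]). Vladu [18] studied the situation opposite to ours, where the gradient of a barrier is available and its Hessian is not.

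We answer both questions in an oracle model that provides separating hyperplanes and local norms within a factor $D$. No continuity of these norms is assumed. The substitute for $m$ is a projective invariant $a(P)$.

- If $a(P)$ is finite, the number of calls is $O(L^{1+\eta})$ in any dimension (Theorem 3.2). This covers all sets with a finite-parameter barrier, and also bounded sets defined by finitely many $L^p$ constraints ($1<p<\infty$) or convex polynomial constraints.
- If the local norms are Hilbert norms and a barrier merely exists, the bound is polynomial in $D$, $\nu$ and $L$ (Theorem 3.1).
- For classes closed under sections, projective maps and limits, unbounded index forces an exponential deterministic lower bound (Theorem 3.3).

The algorithm combines Dikin's scaling [4], level projections with aggregation ([11], [10]), and queries between an inner and an outer point ([2]). The main new tool is Proposition 2.3, a bound on monotone chains that takes the place of the decrease of a barrier.

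We count oracle calls throughout. For Hilbert norms the work between calls is explicit. For other norms we make no claim about that work.

## 2 Local norms, the index and monotone chains

Let $X$ be a real Banach space and $P\subset X$ an open convex set with $B(x_0,r)\subset P\subset B(x_0,\rho)$. Given $c\in X^*$ with $\|c\|=1$, consider the problem

$$c(x)\to\inf,\qquad x\in P. \tag{1}$$

Let $c^*$ be the infimum. For $0<\varepsilon<1$, an *$\varepsilon$-solution* is a point $x\in P$ with $c(x)\le c^*+\varepsilon\rho$. Put

$$L=\ln\frac{3\rho}{r\varepsilon}>1 .$$

For $x\in P$, let $\|\cdot\|_x$ be the norm with open unit ball $S_x=(P-x)\cap(x-P)$. A *$D$-oracle* answers a query $x\in X$ as follows. If $x\notin P$, it returns a nonzero $p\in X^*$ with $p\le p(x)$ on $P$. If $x\in P$, it returns a norm $|\cdot|_x$ with

$$\|h\|_x\le |h|_x\le D\|h\|_x,\qquad h\in X. \tag{2}$$

We call the oracle *Hilbertian* if these norms come from inner products. An algorithm knows $X,x_0,r,\rho,c,\varepsilon,D$ and the numerical bounds assumed in each theorem. It has no other access to $P$.

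The letter $\ell$ always denotes a continuous affine function that is positive on $P$. By separation,

$$\|h\|_x=\sup_\ell\Big|\frac{\ell(x+h)}{\ell(x)}-1\Big|,\qquad 
\mu(y,x):=\sup_\ell\frac{\ell(y)}{\ell(x)}=1+\inf\Big\{s>0:\ x-\frac{y-x}{s}\in P\Big\} \tag{3}$$

for $x,y\in P$. Consequently

$$\|h\|_x\le\mu(y,x)\|h\|_y,\qquad \mu(y,x)\le1+\|y-x\|_x, \tag{4}$$

and the second relation is an equality if $\|y-x\|_x>1$.

Let $\mathcal C=\{t(x,1):t>0,\ x\in P\}$. Extend each $\ell$ linearly to $X\times\mathbb R$, and put $\mu(V,Z)=\sup_\ell\ell(V)/\ell(Z)$ for $V,Z\in\mathcal C$. The *index* of $P$ is

$$a(P)=\sup\Big\{\sum_{i=1}^n\mu(V_i,\,V_1+\dots+V_n):\ n\ge1,\ V_i\in\mathcal C\Big\}. \tag{5}$$

Equivalently, it is the supremum of $\sum t_i\mu(y_i,x)$ over all convex combinations $x=\sum t_iy_i$ in $P$. Related quantities appear in lower bounds for barrier parameters ([14], [8]) and as the information storability of [12]. Formulas (3) and (5) also make sense for unbounded sets.

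**Lemma 2.1** *The index is a projective invariant and does not increase under affine sections. One has $a(P\cap P')\le a(P)+a(P')$. A set defined by $m$ linear inequalities has index at most $m+1$.*

*Proof:* Formula (5) depends only on the cone. By (3), $\mu$ is unchanged in a section, and for an intersection it is the maximum of the two functions. For $P=\{\ell_1>0,\dots,\ell_m>0\}$ we have $\mu(y,x)\le1+\sum_j\ell_j(y)/\ell_j(x)$, and we average over $y$. ∎

**Lemma 2.2** *If $a(P)>a'>0$ and $0<\delta\le1$, there are $n>\delta a'/4$ pairs $(V_i,\ell_i)$ with $V_i\in\mathcal C$ and*

$$\sum_{j\ne i}\ell_i(V_j)\le\delta\,\ell_i(V_i),\qquad i=1,\dots,n. \tag{6}$$

*Proof:* Choose $U_i\in\mathcal C$ and $\ell_i$ with $\ell_i(\sum_jU_j)=1$ such that the numbers $p_i=\ell_i(U_i)$ have sum greater than $a'$. Put $V_i=U_i/p_i$, so that $\ell_i(V_i)=1$. Select the indices independently, index $i$ with probability $\delta p_i/2$.

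Given that $i$ is selected, the sum of $\ell_i(V_j)$ over the other selected indices has mean at most $\delta/2$. It is therefore at most $\delta$ with probability at least $1/2$. Keep the selected indices for which this happens. Their expected number exceeds $\delta a'/4$. ∎

**Corollary 2.1** *If $P$ has a Hilbertian $D$-oracle, then $a(P)\le80D^2$.*

*Proof:* Take a system (6) with $\delta=1$. Scale it so that $V_j=t_j(y_j,1)$ and $\sum V_j=(x,1)$, and put $h_j=t_j(y_j-x)$. By (3), $\|\sum\pm h_j\|_x\le2$ for all signs, and $\|h_j\|_x\ge\frac12-t_j$. Averaging over signs gives $\sum|h_j|_x^2\le4D^2$. Hence

$$n/2-1\le2D\sqrt n\le n/4+4D^2,$$

so $n\le20D^2$. Now apply Lemma 2.2. ∎

Write $Z\preceq Z'$ if $Z'-Z\in\mathcal C\cup\{0\}$. A *$\sigma$-chain of length $N$* is a sequence $Z_0\preceq\dots\preceq Z_N$ in $\mathcal C$ with $\ln\mu(Z_k,Z_{k-1})>\sigma$ for every $k$. The *height* of an increasing sequence is $\ln\mu(Z_N,Z_0)$. An increasing sequence in which $N$ of the steps exceed $\sigma$ contains a $\sigma$-chain of length $N$ and no greater height.

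Chains are easy to bound when a barrier exists. Call a differentiable function $F:P\to\mathbb R$ a *$\vartheta$-potential* if

$$F'(x)(y-x)+\mu(y,x)\le\vartheta,\qquad x,y\in P. \tag{7}$$

A sum of potentials is a potential for the intersection, and the parameters add.

**Proposition 2.1** *A self-concordant barrier with parameter $\nu\ge1$ is a $5\nu$-potential. If $P$ has a $\vartheta$-potential, then $a(P)\le\vartheta$, and a $\sigma$-chain of height $T$ has length at most $\vartheta T/\sigma$.*

*Proof:* For a barrier put $h=y-x$, $\varphi(s)=F'(x+sh)h$ and $\xi^2=F''(x)[h,h]$. The basic estimates of [14, Ch. 2], which concern restrictions to lines, give

$$\|h\|_x\le\xi,\qquad (1-s)\varphi(s)\le\nu,\qquad \varphi(s)-\varphi(0)\ge\frac{s\xi^2}{1+s\xi}.$$

Taking $s=1/2$ we get $\varphi(0)\le2\nu+2-\xi$. By (4), inequality (7) holds with $2\nu+3\le5\nu$.

For any potential, averaging (7) over $y$ gives $a(P)\le\vartheta$. Define $G(t(x,1))=F(x)-\vartheta\ln t$. By (7), $G'(Z)V\le-\mu(V,Z)$ for $V\in\mathcal C$. Thus $G+\ln\ell$ is nonincreasing with respect to $\preceq$ for each $\ell$, and so is $G$. It follows that $N\sigma\le G(Z_0)-G(Z_N)$. For $T'>T$ we have $Z_N\preceq e^{T'}Z_0$, whence $G(Z_N)\ge G(Z_0)-\vartheta T'$. ∎

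In the rest of this section we assume only that the index is finite.

**Lemma 2.3** *Let $Y_1,\dots,Y_n\in\mathcal C$ and $2n\ln n\le\sigma_1\le\dots\le\sigma_n$. Suppose that*

$$\ell_i(Y_j)\le e^{-\sigma_i}\ell_i(Y_i)\ \ (j<i),\qquad \ell_i(Y_j)\le e^{\sigma_i/(2n)}\ell_i(Y_i)\ \ (j>i).$$

*Then $n\le2a(P)$.*

*Proof:* Put $V_i=w_iY_i$, where $w_1=1$ and $w_{i+1}=w_ie^{-\sigma_i/(2n)}/n$. For $j>i$ the ratio $\ell_i(V_j)/\ell_i(V_i)$ is at most $1/n$. For $j<i$ it is at most

$$\exp\big(-\sigma_i+\sigma_i/2+(n-1)\ln n\big)\le1/n.$$

So every term in (5) is at least $1/2$. ∎

Call a norm *$(q,b)$-convex*, where $q\ge2$ and $0<b\le1$, if

$$|u|,|v|\le1\ \Longrightarrow\ \Big|\frac{u+v}2\Big|\le1-b|u-v|^q.$$

Hilbert norms are $(2,\frac18)$-convex. We use the following theorem, which combines results of James, Schäffer and Sundaresan, Enflo and Pisier ([9], [17], [5], [15]).

*Suppose that for some $n\ge2$ and $0<\delta<1$, all $u_1,\dots,u_n$ in the unit ball of a Banach space satisfy*

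$$\min_{1\le k\le n}\|s_k\|\le n-\delta,\qquad s_k=\sum_{j<k}u_j-\sum_{j\ge k}u_j. \tag{8}$$

*Then the space has an equivalent $(q,b)$-convex norm for some $q$ and $b$.*

**Proposition 2.2** *For every $a$ there are $q,b,B$ with the following property. If $a(P)\le a$ and $x\in P$, some $(q,b)$-convex norm lies between $\|\cdot\|_x$ and $B\|\cdot\|_x$.*

*Proof:* By Lemma 2.1, $a(S_x)\le2a$. Let $n=\lfloor4a\rfloor+1$ and $\delta=n^{-2n}$. Suppose that (8) fails for $\|\cdot\|_x$. By continuity it fails for some $u_j\in S_x$.

Let $f_k$ be a norming functional of $s_k$. The function $\ell_k=1-f_k$ is positive on $S_x$. It satisfies $\ell_k(u_j)<\delta$ for $j<k$, $\ell_k(u_k)>1$, and $\ell_k(u_j)\le2\le n$ for all $j$. Lemma 2.3, applied to $S_x$ with all $\sigma_i=2n\ln n$, gives $n\le4a$. This contradiction proves (8).

It remains to see that the constants in the cited theorem depend only on $n$ and $\delta$. Condition (8) implies

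$$\frac1n\sum_k\|s_k\|^2\le(1-\delta')\,n\sum_j\|u_j\|^2 \tag{9}$$

for arbitrary vectors $u_j$, with $\delta'=\delta'(n,\delta)>0$. To check this, normalize $\max\|u_j\|=1$ and consider

$$\|s_k\|^2\le\Big(\sum\|u_j\|\Big)^2\le n\sum\|u_j\|^2.$$

If some $\|u_j\|\le1-\delta/(2n)$, the second inequality has a defect of at least $(\delta/2n)^2$. Otherwise, by (8), the first has a defect of at least $\delta/2$ for some $k$.

Inequality (9) passes to $\ell_2$-sums and implies a condition of the form (8). If there were no uniform constants, the $\ell_2$-sum of a sequence of ever worse spaces would contradict the cited theorem. ∎

**Proposition 2.3** *For all $a\ge1$ and $\e ta>0$ there is $C(a,\eta)$ with the following property. If $a(P)\le a$ and $\sigma\ge1$, every $\sigma$-chain of height $T$ has length*

$$N\le C(a,\eta)\,(T/\sigma)^{1+\eta}. \tag{10}$$

*Proof:* Fix $n=\lfloor2a\rfloor+1$ and $\sigma_*=2n\ln n$. A *$j$-ladder above $\sigma$* in a chain consists of terms $Y_0\preceq\dots\preceq Y_j$ of the chain, functions $\ell_1,\dots,\ell_j$, and numbers $\sigma\le\sigma_1\le\dots\le\sigma_j$ such that

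$$\ell_i(Y_i)\ge e^{\sigma_i}\ell_i(Y_{i-1}),\qquad \ell_i(Y_j)\le e^{\sigma_i/(2n)}\ell_i(Y_i).$$

By Lemma 2.3 there is no $n$-ladder above $\sigma_*$. We prove the following claim by induction on $j$.

*Claim.* For each $\eta>0$ there is $C_j(\eta)$, depending also on $n$, such that for every $\sigma>0$, a $\sigma$-chain of height $K\sigma$ with no $j$-ladder above $\sigma$ has length at most $C_j(\eta)K^{1+\eta}$.

A single step is a $1$-ladder, so the claim holds for $j=1$. Assume it for $j-1$. Put $C'=C_{j-1}(\eta/2)$, and let $C$ be large in terms of $n,\eta,C'$. Suppose that the claim fails for $j$ with constant $C$. Among all counterexamples, over all $\sigma$, take one of least length $N$. Then

$$K>1,\qquad N/K>CK^\eta\ge C. \tag{11}$$

Choose $\ell$ with $\ell(Z_1)\ge e^\sigma\ell(Z_0)$. Put $J=\lceil2nK\rceil$ and $s=\lfloor(N-1)/(2J)\rfloor$. For large $C$ we have $J<N$ and $s\ge N/(8nK)$. Starting at $Z_1$, mark off $2J$ consecutive blocks of $s$ steps each. The total increase of $\ln\ell$ is at most $K\sigma$. Hence there are $J$ blocks, which we call flat, on each of which it increases by at most $\sigma/(2n)$.

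A flat block contains no $(j-1)$-ladder above $\sigma$. Indeed, placing $Z_0$ in front of such a ladder, with first function $\ell$ and first number $\sigma$, would give a $j$-ladder. By the induction hypothesis, every flat block has height greater than $k\sigma$, where

$$k=\tfrac12(s/C')^{1/(1+\eta/2)}.$$

For large $C$ we have $k\ge1$.

The point $Z_0$ and the last points of the $J$ flat blocks form a $k\sigma$-chain of length $J<N$. It has height at most $K\sigma$ and no $j$-ladder above $k\sigma$. By the minimality of $N$,

$$K\le J\le C(K/k)^{1+\eta}.$$

Together with (11) this gives $k^{1+\eta}\le CK^\eta<N/K$. On the other hand, $k^{1+\eta}$ is at least $(N/K)^{(1+\eta)/(1+\eta/2)}$ times a positive constant independent of $C$. Since $N/K>C$, these bounds are incompatible for large $C$. The claim follows, and the case $j=n$ gives (10) for $\sigma\ge\sigma_*$.

Now let $1\le\sigma<\sigma_*$. Consider first a $\sigma$-chain of height at most $\sigma_*$, with increments $V_i=Z_i-Z_{i-1}$. There are $\ell_i$ with

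$$\ell_i(V_i)\ge\ell_i(Z_{i-1})\ge e^{-\sigma_*}\ell_i\Big(\sum_jV_j\Big).$$

By (5), such a chain has length at most $ae^{\sigma_*}$. In an arbitrary $\sigma$-chain, every $(\lfloor ae^{\sigma_*}\rfloor+1)$-th term therefore gives a $\sigma_*$-chain. Since $T>\sigma$ whenever $N\ge1$, (10) follows with a larger constant. ∎

## 3 A Barrier-Free Algorithm

The basic procedure is a *level test*. Given $\lambda$, it either finds $x\in P$ with $c(x)\le\lambda+\varepsilon\rho$ or establishes that $c>\lambda$ on $P$. We may assume $\lambda\ge c(x_0)-\rho$, since otherwise the second answer is immediate.

Suppose for now that the returned norms are $(q,b)$-convex. Then nearest points in nonempty closed convex sets exist. Choose $\theta\in(0,\frac12]$ such that

$$\text{every $1$-chain of height at most $8L$ has length at most } L/\theta, \tag{12}$$

and put $R=2D/\theta$. The test maintains a center $x\in P$ and a closed convex set $M$ with

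$$P\cap\{c\le\lambda\}\subset M\subset\{c\le\lambda\}.$$

It starts from $x=x_0$ and $M=\{c\le\lambda\}$, and repeats the following steps.

1. If $c(x)\le\lambda+\varepsilon\rho$, return $x$.
2. Let $d$ be the $|\cdot|_x$-distance from $x$ to $M$. If $M=\emptyset$ or $d>2De^{7L}$, report that $c>\lambda$ on $P$.
3. Let $y$ be the nearest point of $M$. Put $\tau=\min\{\frac12,R/d\}$ and query $z=x+\tau(y-x)$.
4. If $z\in P$, replace $x$ by $x+\theta(z-x)$ and query its norm. This is an *outer iteration*.
5. If $z\notin P$, scale the returned functional so that $p(z-x)=1$. Take a closed half-space $M'\supset M$ at distance $d$ from $x$. Replace $M$ by $M'\cap\{c\le\lambda\}\cap\{w:p(w-x)\le1\}$. This is an *inner iteration*.

The half-space in step 5 exists by separation. For a Hilbert norm it is the half-space through $y$ orthogonal to $y-x$. Steps 2 and 3 are then an instance of the quadratic program of [6] with at most three inequalities.

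**Proposition 3.1** *There are at most $3L/\theta$ outer iterations, and a report in step 2 is correct.*

*Proof:* Suppose that $k=\lfloor3L/\theta\rfloor+1$ outer iterations occur, with centers $x_0,\dots,x_k$. The points $Z_j=(1-\theta)^{-j}(x_j,1)$ form an increasing sequence in $\mathcal C$. By (4), its height is at most

$$\ln(1+\rho/r)+2\theta k\le8L.$$

If $\tau<\frac12$ in an outer iteration, then $|x_{j+1}-x_j|_{x_j}=2D$. Hence $\|x_{j+1}-x_j\|_{x_j}\ge2$ and $\mu(Z_{j+1},Z_j)\ge3$. By (12), this happens at most $L/\theta$ times.

If $\tau=\frac12$, the quantity $c(x)-\lambda$ falls to at most $1-\theta/2$ times its value. This quantity never increases, starts at $\rho$ or less, and exceeds $\varepsilon\rho$ before each iteration. So this case occurs at most $1+(2/\theta)\ln(1/\varepsilon)\le2L/\theta$ times. Altogether $k\le3L/\theta$, a contradiction.

The ball of radius $r(1-\theta)^j\ge re^{-6L}$ about $x_j$ lies in $P$. Thus $|w-x_j|_{x_j}\le2De^{7L}$ for every $w\in P$, which justifies step 2. ∎

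**Proposition 3.2** *The level test makes*

$$O\big(b^{-1}(8D/\theta)^q\,\theta^{-1}L\ln(2D)\big)$$

*oracle calls, with an absolute implied constant.*

*Proof:* We follow $\ln d$, and mark new values by $+$. Whenever step 3 is reached,

$$\varepsilon<\|y-x\|/\rho\le\|y-x\|_x\le d\le2De^{7L}. \tag{13}$$

Consider an inner iteration with $M^+\ne\emptyset$. We have $p(h)\le\|h\|_x\le|h|_x$ for all $h$. Also $p(y-x)=1/\tau$ and $p(y^+-x)\le1$. Therefore

$$|y-y^+|_x\ge\frac1\tau-1\ge\frac1{2\tau}\ge\frac d{2R}.$$

Both $y^+$ and $(y+y^+)/2$ lie in $M'$. So $d^+\ge d$ and

$$d\le d^+\Big(1-b\big(|y-y^+|_x/d^+\big)^q\Big).$$

Treating the cases $d^+\le2d$ and $d^+>2d$ separately, we get

$$\ln d^+-\ln d\ge b(4R)^{-q}.$$

In an outer iteration, $|x^+-x|_x\le\min\{2D,d/4\}$. By (4), $\mu(x^+,x)\le3D$, and hence $|h|_x\le3D^2|h|_{x^+}$. The set $M$ is unchanged, so $d^+\ge d/(4D^2)$.

By (13) and Proposition 3.1, the number of inner iterations is at most

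$$1+b^{-1}(4R)^q\big(8L+\ln(2D)+(3L/\theta)\ln(4D^2)\big).\qquad∎$$

Level tests solve (1) by bisection. Keep a point $x\in P$ and a bound $\lambda\le c^*$, starting from $x_0$ and $c(x_0)-\rho$. While the gap $\Gamma=c(x)-\lambda$ exceeds $\varepsilon\rho$, test the level $\lambda+\Gamma/2$ with accuracy $\varepsilon/4$. Either answer reduces the gap to at most $3\Gamma/4$, so $O(L)$ tests suffice. If $c^*$ is known, one test at level $c^*+\varepsilon\rho/2$ with accuracy $\varepsilon/2$ is enough.

**Theorem 3.1** *Suppose that the $D$-oracle is Hilbertian and that $P$ has a $\vartheta$-potential, of which only $\vartheta$ is known. Then an $\varepsilon$-solution is found with*

$$O\big(D^2\vartheta^3L^2\ln(2D)\big)$$

*calls. If $c^*$ is known, $L^2$ can be replaced by $L$. If $P$ has a self-concordant barrier with parameter $\nu$, one may take $\vartheta=5\nu$.*

*Proof:* By Proposition 2.1, condition (12) holds with $\theta=1/(8\vartheta)$. Apply Proposition 3.2 with $q=2$ and $b=1/8$. ∎

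We now drop the potential and the Hilbert structure, and also remove almost all of the loss caused by bisection.

**Theorem 3.2** *For all $a,D\ge1$ and $\eta>0$ there are a constant $C$ and a deterministic algorithm with the following property. In any Banach space, for any problem (1) with $a(P)\le a$ and any $D$-oracle, the algorithm finds an $\varepsilon$-solution with at most*

$$C\,L^{1+\eta}$$

*calls. For a Hilbertian oracle no assumption on the index is needed, $C$ depends only on $D$ and $\eta$, and all projections are taken in Hilbert norms.*

*Proof:* Constants below may depend on $a$, $D$ and the exponents.

Replace each returned norm by a $(q,b)$-convex norm lying between it and $BD$ times it. Such a norm exists by Proposition 2.2, and we obtain a $BD^2$-oracle. By Proposition 2.3, condition (12) holds with $1/\theta=O(L^{\eta/(q+1)})$. Thus, for every $\eta>0$, a level test costs $O(L^{1+\eta})$ calls.

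Let $E(\alpha)$ be the assertion that, for all $a,D,\eta$, problem (1) can be solved with $O(L^{1+\alpha+\eta})$ calls. Bisection gives $E(1)$. We show that $E(\alpha)$ implies $E(\alpha/(1+\alpha))$ for $0<\alpha\le1$. This yields $E(1/j)$ for all $j$, and hence the stated bound.

Put $\omega=L^{1/(1+\alpha)}$. We may assume that $\eta<1$ and that $L$ is large, since bisection handles bounded $L$. In particular $\omega\ge3$. Maintain $x$, $\lambda$ and $\Gamma$ as in bisection. While $\Gamma>\varepsilon\rho$, perform the following round.

Consider the set

$$P'=P\cap\big(x-e^\omega(P-x)\big).$$

Its index is at most $2a$, and $S_x\subset P'-x\subset e^\omega S_x$. A $D$-oracle for $P'$ at a point $w$ is obtained by querying $w$ and $\bar w=x-e^{-\omega}(w-x)$. If one of these is outside $P$, we get a separating functional. Otherwise we return $\max\{|\cdot|_w,e^{-\omega}|\cdot|_{\bar w}\}$.

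In the norm $|\cdot|_x$, the set $P'$ has inner radius $1$ and outer radius $De^\omega$ about $x$, and $c$ has dual norm at most $\Gamma$. Apply $E(\alpha)$ to $P'$ with accuracy $e^{-2\omega}/D$. In $O(\omega^{1+\alpha+\eta})$ calls it gives $z\in P'$ with

$$c(z)\le\inf_{P'}c+e^{-\omega}\Gamma .$$

Put $s=\max\{e^{-\omega}\Gamma,\varepsilon\rho/8\}$. Run a level test on $P$, started from $x_0$, at level $c(z)-3s$ with accuracy $\varepsilon/8$. There are two outcomes.

(a) The level is certified as a lower bound. Take it as the new $\lambda$, and replace $x$ by $e^{-\omega}x+(1-e^{-\omega})z$. The new gap is at most $4s$. So either we stop, or the gap is divided by at least $e^{\omega/2}$.

(b) The test returns $w\in P$ with $c(w)\le c(z)-2s<\inf_{P'}c$. Then $w\notin P'$, and (3) gives $\mu(w,x)\ge1+e^\omega$. Replace $x$ by $x^+=(x+w)/2$. The gap does not increase, and $\ln\mu(x^+,x)>\omega/2$.

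There are at most $1+2L/\omega\le3L/\omega$ rounds of type (a). Lift the successive points $x$ to $\mathcal C$, multiplying the last coordinate by $e^\omega$ in case (a) and by $2$ in case (b). The lifted sequence is increasing. As long as at most $L$ rounds of type (b) have occurred, its height is at most

$$L+3L+L\ln2\le5L.$$

Proposition 2.3 with $\sigma=\omega/2$ bounds the number of those rounds by $O((L/\omega)^{1+\eta})$. For large $L$ this is less than $L-1$, so the bound holds for the whole run.

The total number of calls is therefore

$$O\Big((L/\omega)^{1+\eta}\big(\omega^{1+\alpha+\eta}+L^{1+\eta}\big)\Big)=O\Big(L^{1+\frac{\alpha}{1+\alpha}+2\eta}\Big),$$

which proves $E(\alpha/(1+\alpha))$.

For a Hilbertian oracle, Corollary 2.1 bounds the index and no renorming is needed. For $P'$ we use the norm $(|\cdot|_w^2+e^{-2\omega}|\cdot|_{\bar w}^2)^{1/2}$, which gives a Hilbertian $\sqrt2D$-oracle. ∎

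**Remark 1** For $D\ge3$ the exponent cannot be lowered below $1$. Let $P=(\alpha,1)\subset\mathbb R$ with $\alpha\in[-\frac12,0]$. An adversary keeps an interval of candidates for $\alpha$, and after each query $x$ retains the outer third farther from $x$. This fixes the sign of $x-\alpha$, and its size up to a factor $3$. One answer is thus valid for all remaining candidates, and $\Omega(\ln(1/\varepsilon))$ calls are needed.

Next we show that local norms do not help enough when the index is unrestricted. We use the resisting-oracle method of [13], with a one-sided version of the usual tridiagonal quadratic.

**Proposition 3.3** *Let $N\ge2$. For every deterministic algorithm there are a problem (1) in Euclidean space $\mathbb R^{2N+1}$, with $L=\ln(216N^2)$, and a $49$-oracle for which fewer than $N$ calls do not produce an $\varepsilon$-solution.*

*Proof:* For orthonormal vectors $e_1,\dots,e_N\in\mathbb R^{2N}$ write $y_i=\langle e_i,y\rangle$ and $y_0=1$. Let $\pi_k$ be the orthogonal projection onto $\{e_1,\dots,e_k\}^\perp$. Define

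$$f_k(y)=\sum_{i=1}^k\big[(y_{i-1}-y_i)_+^2+(-y_i)_+^2\big]+\|\pi_ky\|^2,$$

$$P_k=\{(y,t):\ f_k(y)<t<3,\ \|y\|<2\sqrt N\}.$$

We minimize $t$ over $P=P_N$, with

$$x_0=(0,2),\qquad r=\tfrac18,\qquad \rho=3\sqrt N,\qquad \varepsilon=\frac1{3N^{3/2}}.$$

The radius $r$ is valid because $f_N(y)\le(1+2\|y\|)^2+\|y\|^2$. Since $f_N(\sum e_i)=0$, the optimal value is $0$. If $y_N=0$, then $f_N(y)\ge1/N=\varepsilon\rho$.

At the $k$-th query $(y,t)$, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the $y$-parts of the first $k$ queries. Treat the output as the $N$-th query. It then has $y_N=0$ and is not an $\varepsilon$-solution.

It remains to answer query $k<N$ using only $e_1,\dots,e_k$. At that query $y_j=0$ for all $j\ge k$, so $f_k$ and $f_N$ have the same value and gradient at $y$. This determines membership and, for an exterior point, a separating functional.

For an interior point put $Q_j(h)=f_j(y+h)+f_j(y-h)-2f_j(y)$. Let $Q$ be the contribution of the terms with $i\le k$. Since $y_k=0$, we have $Q(h)\ge h_k^2$. Moreover,

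$$Q_k=Q+2\|\pi_kh\|^2,\qquad Q_N=Q+\sum_{i>k}\big[(h_{i-1}-h_i)^2+h_i^2\big]+2\|\pi_Nh\|^2 .$$

It follows that $Q_k/2\le Q_N\le3Q_k$.

Put $s=t-f_N(y)$. Suppose that $(y,t)\pm(h,\xi)$ both lie in one of the sets $P_k,P_N$. Then $|\langle\nabla f_N(y),h\rangle-\xi|<s$, and the second difference for that set is less than $2s$. For the other set it is less than $6s$. By convexity, the first-order remainders of the other function at $\pm h/7$ are less than $6s/7$. Hence $(y,t)\pm(h,\xi)/7$ lie in the other set.

The local norms of $P_k$ and $P_N$ at the query thus differ by a factor of at most $7$. Seven times the local norm of $P_k$ is a valid answer with $D=49$. ∎

**Theorem 3.3** *Let $\mathcal P$ be a class of bounded open convex sets of finite dimension. Suppose that it is closed under affine sections, projective equivalence, and Hausdorff limits with nonempty interior. Fix $D\ge49$. Exactly one of the following holds.*

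1. *The index is bounded on $\mathcal P$. For every $\eta>0$, problems over $\mathcal P$ are solved with $O(L^{1+\eta})$ calls, uniformly in the dimension.*
2. *The class contains every bounded open convex set of finite dimension. Every deterministic algorithm needs at least $e^{L/2}/15$ calls in the worst case, for arbitrarily large $L$.*

*Proof:* If the index is bounded, apply Theorem 3.2. Otherwise fix $n$ and $0<\delta<1/(2n)$. By Lemma 2.2, some member of $\mathcal P$ has a system (6) of size $n$. The $V_i$ are linearly independent by diagonal dominance.

Use them as a basis of their span, with coordinates $\xi$. The section of $\mathcal C$ by this span contains the positive orthant. By (6), it is contained in

$$\{\xi:\ \xi_i\ge-\delta\|\xi\|_\infty\text{ for all }i\}.$$

Its base $\sum\xi_i=1$ is therefore bounded and belongs to $\mathcal P$. As $\delta\to0$, these bases converge to the standard simplex.

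So $\mathcal P$ contains all simplices. It then contains all polytopes, which are sections of simplices, and all their limits. Proposition 3.3 gives the lower bound. ∎

## 4 Example

We first give a class of constraints with finite index. For a differentiable convex function $g$ on $X$, put $\Delta g(x,h)=g(x+h)-g(x)-g'(x)h$.

**Proposition 4.1** *Suppose that*

$$\Delta g(x,-h)\le\kappa\,\Delta g(x,h)\qquad\text{for all }x,h\in X. \tag{14}$$

*Then $-(\kappa+1)\ln(-g)$ is a $(\kappa+3)$-potential for the set $\{g<0\}$.*

*Proof:* Let $g(x)=-s<0$ and $g(x+h)<0$. Put $\alpha=g'(x)h/s$ and $\beta=\Delta g(x,h)/s$, so that $0\le\beta<1-\alpha$. For $u=1+(\kappa+1)(1-\alpha)$, convexity and (14) give

$$g(x-h/u)/s\le-1+(\kappa\beta-\alpha)/u<0 .$$

By (3), $\mu(x+h,x)\le1+u$. The derivative of the proposed potential in the direction $h$ is $(\kappa+1)\alpha$, and (7) follows. ∎

Condition (14) is preserved, with the same $\kappa$, by sums, integrals and affine substitutions. It holds in the following two cases.

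- For $|u|^p$ with $1<p<\infty$, homogeneity reduces it to $u=0$, where it is trivial, and to $u=1$. There the ratio of the two remainders is continuous and tends to $1$ as $h\to0$ and $h\to\pm\infty$.
- For a convex polynomial, $\kappa$ depends only on the degree. Indeed, $t\mapsto\Delta g(x,th)$ is a nonnegative polynomial whose maximum on $[0,1]$ is attained at $t=1$, and this bounds its value at $t=-1$.

Thus a bounded set defined by $m$ such constraints has index $O(m)$, with a constant depending only on the exponents and degrees. In particular, Theorem 3.2 applies to $L^p$ balls and their affine sections.

Now consider the control problem

$$g_0(y,u)\to\inf,\qquad \dot y=A(t)y+B(t)u,\quad y(0)=0,\qquad g_i(y,u)<0,\ \ i=1,\dots,m,$$

where

$$g_i(y,u)=\int_0^1\phi_i(t,y(t),u(t))\,dt.$$

Here $m\ge1$, $u$ is square integrable, and $A$, $B$, $\phi_i$ and the gradients of $\phi_i$ in $(y,u)$ are continuous. Assume that there are continuous positive semidefinite matrices $W_i(t)$, with $W_0(t)$ positive definite, such that

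$$\tfrac12h^TW_i(t)h\le\Delta\phi_i(t,\cdot)(v,h)\le\tfrac\kappa2h^TW_i(t)h .$$

The integrands need not have second derivatives.

Add a scalar variable $\xi$ with the constraints $g_0<\xi<\bar\xi$, and minimize $\xi$. Suppose that the resulting set $P$ is nonempty and that $x_0,r,\rho$ are given. The set is defined by $m+2$ inequalities $\tilde g_i<0$, $i=0,\dots,m+1$. Put $W_{m+1}=0$ and $s_i=-\tilde g_i(x)$. For a variation $h$ with trajectory part $\hat h$, define

$$|h|_x^2=4\sum_{i=0}^{m+1}\left[\frac{(\tilde g_i'(x)h)^2}{s_i^2}+\frac\kappa{2s_i}\int_0^1\hat h^TW_i\hat h\,dt\right]. \tag{15}$$

If $|h|_x<1$, then $\tilde g_i(x\pm h)<-s_i+s_i/2+s_i/4<0$. Conversely, if $x\pm h\in P$, each bracket in (15) is less than $1+\kappa$. So (15), together with gradients of violated constraints, is a Hilbertian oracle with $D^2=4(m+2)(1+\kappa)$.

By Proposition 4.1 we may take $\vartheta=(m+2)(\kappa+3)$. Theorem 3.1 then gives

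$$O\big((\kappa m)^4L^2\ln(2\kappa m)\big)$$

iterations, without discretizing time.

The form (15) is a linear-quadratic cost plus $m+2$ rank-one terms. As in [6, Section 4], a system with this operator reduces to a Riccati equation, linear differential equations and a finite linear system. Each projection in the level test needs at most three such systems, all with the same Riccati equation, and a quadratic program in at most three multipliers.

## 5 Concluding Remarks

Given separating hyperplanes and rough local norms, a finite index yields a dimension-free bound that is almost linear in the number of digits. No barrier has to exist. For classes closed under sections, projective maps and limits, excluding a single convex body is already enough. When a self-concordant barrier can be evaluated, the classical $O(\sqrt\nu\,L)$ estimate remains better than Theorem 3.1.

The constant that our proof gives in Theorem 3.2 is at least exponential in the index. We do not know whether it can be made polynomial, or whether $\eta$ can be taken to be zero.

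Pointwise bounds on a control have infinite index, since the feasible set has cubes of every dimension as sections. Theorem 3.3 concerns whole classes and is not a lower bound for an individual control problem. It does show that fast methods for such constraints must use structure, such as the dynamics, that is lost under sections, projective maps and limits.
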